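\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Spectrum Homogenization in the Isotropic Curvature Model:\\ A Proof by One Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of Su's spectrum homogenization theorem. The theorem says that, for super-quadratic curvature, the optimal update in the isotropic curvature model keeps the singular vectors of the gradient and the order of its singular values, and does not enlarge their ratios. First, Jensen's inequality reduces the problem to the singular values. Next, a single rotation in a plane gives the statements on order and on ratios together. The proof uses no trace inequality, no optimality conditions, and no derivatives, and it covers nonsmooth curvature and repeated or zero singular values. Finally, we shorten the proof of Su's companion theorem on gradient orthogonalization by replacing its separation argument with a formula.
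\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Muon optimizer \cite{jordan2024muon} trains neural networks with an unusual rule. Given a gradient matrix with singular value decomposition (SVD) $G = U\Sigma V^\top$, it throws away $\Sigma$ and steps along an approximation of $-UV^\top$. One would like to know why it helps to make singular values more alike, and when it is best to make them equal.

Su \cite{su2025isotropic} answered both questions within a convex model of one training step, the isotropic curvature model. His main theorem, spectrum homogenization, states that under super-quadratic curvature the optimal update has singular values in the same order as those of $G$, with ratios that are no larger. A second theorem states that a multiple of $UV^\top$ is optimal when the curvature has a sufficiently sharp kink. Later work has refined the second theorem. Xu \cite{xu2026muon} characterized exact optimality for inputs of random length, and Zeng \cite{zeng2026gradient} determined the required slope at the kink up to universal factors.

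For homogenization, the only earlier proof we know is Su's, and it has three stages. Von Neumann's trace inequality aligns the singular spaces, and its equality case gives the ordering for generic gradients. First-order conditions then express each singular value of $G$ as a spherical integral of a subgradient. Lastly, two such integrals are compared by symmetrizing the integrand and using the monotonicity of subgradients.

In this paper, we replace these stages by two direct comparisons of objective values. The first replaces an arbitrary update by an aligned one that stretches the right singular vectors of $G$ by the same amounts. The second treats two singular values of the update as a vector in the plane. If this vector is more lopsided than the corresponding vector for $G$, we rotate it toward that vector. The linear gain goes up because the angle between the two shrinks. The curvature cost does not go up because the squared coordinates are merely averaged. Hence the update was not optimal, and both parts of the theorem follow.

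The tools are classical. Averaging over signs to remove off-diagonal entries is a standard device in matrix analysis \cite{bhatia2000pinching}, and Zeng \cite{zeng2026gradient} uses a related averaging over rotations to align updates in this model. The fact that averaging the weights of exchangeable variables cannot increase a convex expectation goes back to Marshall and Proschan \cite{marshall1965inequality}; we prove the two-coordinate case where it is needed. Working with squared lengths and exchanging two coordinates both appear in Su's proof as well. Our contribution is to combine these ideas in a finite rotation, which makes the first-order analysis unnecessary.

We also treat the orthogonalization theorem. Here we keep Su's strategy, which is to find a bounded weight on the sphere with prescribed second moments. The existence of this weight is shown by convex separation in \cite{su2025isotropic}, and the sharp bound in \cite{zeng2026gradient} also goes through separation. We observe that a classical Gaussian integral supplies such a weight in closed form. None of our proofs relies on a result from \cite{su2025isotropic,xu2026muon,zeng2026gradient}.

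\section{Isotropic Curvature Model}
\label{sec:model}

\subsection{Formulation}

Let $G \in \R^{m\times n}$ be the gradient, let $H\colon[0,\infty)\to\R$ be the curvature function, and let $\zeta$ be uniform on the unit sphere of $\R^n$. The model of \cite{su2025isotropic} is the program
\begin{equation}\label{eq:model}
\min_{Q\in\R^{m\times n}} F(Q), \qquad F(Q) = -\Tr(QG^\top) + \E H(\|Q\zeta\|),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

Put $k=\min\{m,n\}$ and fix any SVD
\[
G = U\Sigma V^\top = \sum_{l=1}^k \sigma_l u_l v_l^\top, \qquad \Sigma=\diag(\sigma_1,\ldots,\sigma_k).
\]
The $\sigma_l\ge0$ may be listed in any order, and they may repeat or vanish. Extend $v_1,\ldots,v_k$ to an orthonormal basis $v_1,\ldots,v_n$ and write $\zeta_l=\langle \zeta,v_l\rangle$. The law of $(\zeta_1,\ldots,\zeta_n)$ is invariant under permutations and sign changes, so $\E\zeta\zeta^\top=I/n$. With $q(x)=H(\sqrt x)$, the objective at an update aligned with $G$ is
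\begin{equation}\label{eq:f}
f(s) := F\big(U\diag(s)V^\top\big) = -\sum_{l=1}^k \sigma_l s_l + \E q\Big(\sum_{l=1}^k s_l^2\zeta_l^2\Big), \qquad s\in[0,\infty)^k.
\end{equation}
We call $\sum_l\sigma_l s_l$ the \emph{gain} and the expectation the \emph{cost}.

\subsection{Assumptions on Curvature}

Each theorem uses one of the following hypotheses, which are Assumptions 3.2 and 3.3 of \cite{su2025isotropic}.

\begin{assumption}\label{ass:homo}
The function $q(x)=H(\sqrt x)$ is convex and strictly increasing on $[0,\infty)$.
\end{assumption}

Such a $q$ is continuous on $[0,\infty)$. It also grows at least linearly, since $q(x)\ge q(0)+(q(1)-q(0))x$ for $x\ge1$.

\begin{assumption}\label{ass:orth}
The function $H$ is convex and non-decreasing. At some $\tilde r>0$, it has left derivative $A$ and right derivative $B$ with $0\le A<B<\infty$.
\end{assumption}

\section{Analysis of the Model}
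\label{sec:analysis}

This section contains the statements, all of which are proved in Section~\ref{sec:proofs}.

\subsection{Alignment of Singular Spaces}
\label{sec:align}

The first result passes from matrices to singular values.

\begin{proposition}\label{prop:align}
Under Assumption~\ref{ass:homo}, $f$ has a minimizer $s$ on $[0,\infty)^k$, and $U\diag(s)V^\top$ is a global solution of \eqref{eq:model}.
\end{proposition}

\subsection{Spectrum Homogenization}
\label{sec:homo}

The main theorem holds for all $m$, $n$, and $G$. As in \cite{su2025isotropic}, we set $0/0=1$ and $x/0=\infty$ for $x>0$, and we allow $\infty\le\infty$.

\begin{theorem}[{Su \cite[Theorem 1]{su2025isotropic}}]\label{thm:homo}
If Assumption~\ref{ass:homo} holds, then \eqref{eq:model} has a global solution $Q^\star=U\diag(s)V^\top$ with $s\in[0,\infty)^k$ such that, for all $1\le i,j\le k$,
\begin{itemize}
\item[(a)] $\sigma_i\ge\sigma_j$ implies $s_i\ge s_j$;
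\item[(b)] $\displaystyle \frac{\max\{s_i,s_j\}}{\min\{s_i,s_j\}} \le \frac{\max\{\sigma_i,\sigma_j\}}{\min\{\sigma_i,\sigma_j\}}$.
\end{itemize}
\end{theorem}

\subsection{Orthogonalization}
\label{sec:orth}

Theorem 2 of \cite{su2025isotropic} asserts that a positive multiple of $UV^\top$ is optimal once $A$ is small enough and $B$ is large enough. We state it with explicit thresholds that do not depend on $H$.

\begin{theorem}\label{thm:orth}
Suppose that $m\ge n$ and $G$ has rank $n$. Fix any $a$ with $0\le a<n\min_l\sigma_l$, and put
\[
\lambda_l=\sigma_l-\frac an, \qquad b=a+\frac{n\,(\max_l\lambda_l)^{(n+2)/2}}{\sqrt{\lambda_1\cdots\lambda_n}}.
\]
If Assumption~\ref{ass:orth} holds with $A\le a$ and $B\ge b$, then $\tilde r\,UV^\top$ is a global solution of \eqref{eq:model}.
\end{theorem}

\begin{remark}
The range of $a$ cannot be enlarged unless all $\sigma_l$ are equal \cite[Section 2]{zeng2026gradient}. The value of $b$ is not sharp in general; see \cite[Section 3]{zeng2026gradient} for the correct order.
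\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Sections~\ref{sec:align} and~\ref{sec:homo}}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
Given any $Q$, put $t_l=\|Qv_l\|$ for $l\le k$. Then
\[
\Tr(QG^\top)=\sum_{l=1}^k\sigma_l\langle u_l,Qv_l\rangle\le\sum_{l=1}^k\sigma_l t_l .
\]
Averaging $\|Q\zeta\|^2$ over all sign changes of $\zeta_1,\ldots,\zeta_n$ removes the cross terms and leaves $\sum_{l\le n}\|Qv_l\|^2\zeta_l^2$, which is at least $\sum_{l\le k}t_l^2\zeta_l^2$. As $q$ is convex and increasing, Jensen's inequality gives
\[
\E q(\|Q\zeta\|^2)\ge \E q\Big(\sum_{l=1}^k t_l^2\zeta_l^2\Big).
\]
Thus $F(Q)\ge f(t)$, so any minimizer of $f$ gives a minimizer of $F$. One exists because $f$ is continuous and, again by Jensen's inequality, $f(t)\ge-\|\sigma\|\,\|t\|+q(\|t\|^2/n)\to\infty$ as $\|t\|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homo}]
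Take $s$ from Proposition~\ref{prop:align}. It suffices to show that
\begin{equation}\label{eq:key}
s_i>s_j \quad\Longrightarrow\quad \sigma_i>0 \ \text{ and } \ \frac{\sigma_j}{\sigma_i}\le\frac{s_j}{s_i}.
\end{equation}
Indeed, $s_i>s_j$ then forces $\sigma_i>\sigma_j$, which is (a) in contrapositive form. Taking reciprocals in \eqref{eq:key} gives (b) when $s_i\ne s_j$, and otherwise the left side of (b) is $1$.

Let $s_i>s_j$. Then $\sigma_i>0$, since otherwise replacing $s_i$ by $0$ would keep the gain and strictly lower the cost. Let $\theta\in[0,\pi/4)$ and $\varphi\in[0,\pi/2)$ be the polar angles of the plane vectors $(s_i,s_j)$ and $(\sigma_i,\sigma_j)$. We must show that $\varphi\le\theta$.

Suppose that $\varphi>\theta$. Rotate $(s_i,s_j)$ to the polar angle $\min\{\varphi,\pi/4\}$, leaving the other coordinates of $s$ fixed. The vector keeps its length and makes a strictly smaller angle with $(\sigma_i,\sigma_j)$, so the gain strictly increases. Its squared coordinates keep their sum and move closer together, so the new pair of squares lies on the segment from $(s_i^2,s_j^2)$ to $(s_j^2,s_i^2)$. The cost is convex along this segment because $q$ is convex, and it is equal at the two ends because $\zeta_i$ and $\zeta_j$ can be exchanged. Hence the cost does not increase. So $f$ strictly decreases, contradicting the choice of $s$.
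\end{proof}

\begin{remark}
The solution $Q^\star$ is unique, although the proof does not use this. The map $y\mapsto q(\|y\|^2)$ is strictly convex, and $Q\zeta\ne Q'\zeta$ almost surely when $Q\ne Q'$, so $F$ is strictly convex.
\end{remark}

\begin{remark}
The proof in \cite{su2025isotropic} passes through the claim that $\sigma_i>\sigma_j$ implies $s_i>s_j$. This can fail for nonsmooth $H$. For example, $H(r)=\varepsilon r^2+K\max\{r^2-1,0\}$ with $\varepsilon,K>0$ satisfies both assumptions, and for $G$ of rank $n$, small $\varepsilon$, and large $K$, Theorem~\ref{thm:orth} gives $s=(1,\ldots,1)$. Su's theorem is unaffected, since (b) is trivial when $s_i=s_j$.
\end{remark}

\subsection{Proofs for Section~\ref{sec:orth}}

We begin with the Gaussian integral. The identity is classical. It is the second-moment analogue of the formula for the angular central Gaussian density \cite{tyler1987statistical}, which has the exponent $n/2$ and is used in \cite{zeng2026gradient} to bound $B$ from below.

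\begin{lemma}\label{lm:gauss}
For every symmetric positive definite $M\in\R^{n\times n}$, the weight
\[
w_M(\zeta)=\frac{n}{\sqrt{\det M}}\,\big(\zeta^\top M^{-1}\zeta\big)^{-(n+2)/2}
\]
satisfies $\E\big[w_M(\zeta)\,\zeta\zeta^\top\big]=M$.
\end{lemma}

\begin{proof}
Write the covariance of the normal law $N(0,M)$ in polar coordinates $x=\rho\zeta$, and then rescale $\rho$:
\[
M=\frac{c_n}{\sqrt{\det M}}\,\E\left[\zeta\zeta^\top\int_0^\infty \rho^{n+1}e^{-\rho^2\zeta^\top M^{-1}\zeta/2}\,\dd\rho\right]
= c_n'\,\E\big[w_M(\zeta)\,\zeta\zeta^\top\big].
\]
The constants $c_n$ and $c_n'$ depend only on $n$, and the case $M=I$ shows that $c_n'=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Write $G=PS$ with $P=UV^\top$ and $S=V\Sigma V^\top$, and note that $\|P\zeta\|=1$. The matrix $M=S-(a/n)I$ has eigenvalues $\lambda_l>0$. The weight $\eta=a+w_M(\zeta)$ therefore takes values in $[a,b]\subseteq[A,B]$, and $\E[\eta\,\zeta\zeta^\top]=S$ by Lemma~\ref{lm:gauss}. For any $Q$, the convexity of $H$ and the Cauchy--Schwarz inequality give
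\[
H(\|Q\zeta\|)-H(\tilde r)\ \ge\ \eta\,\big(\|Q\zeta\|-\tilde r\big)\ \ge\ \eta\,\big\langle (Q-\tilde rP)\zeta,\,P\zeta\big\rangle .
\]
The right side has expectation $\Tr\big((Q-\tilde rP)SP^\top\big)=\Tr\big((Q-\tilde rP)G^\top\big)$. Taking expectations thus yields $F(Q)\ge F(\tilde rP)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In this paper, we have proved both theorems of \cite{su2025isotropic} under their original hypotheses. Homogenization comes down to one fact: among pairs of singular values of a given Euclidean length, a more balanced pair never costs more. The gain alone would make the pair parallel to that of the gradient, and the cost can only pull it toward the diagonal. We have not revisited Su's alignment result for general $H$ or his proposition on the necessity of a kink, as the proofs above need neither.

The argument also shows how little isotropy homogenization requires. The proofs of Proposition~\ref{prop:align} and Theorem~\ref{thm:homo} apply to any bounded input $\zeta$, not almost surely zero, whose coordinates in the basis $v_1,\ldots,v_n$ have a law invariant under permutations and sign changes. The only modification is to replace $1/n$ by $\E\zeta_1^2$ when showing that a minimizer exists. Since the argument compares only values of the objective, it may be a useful starting point for inputs whose symmetry is approximate. We leave that question open.

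\end{document}
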